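# The $L_{1-2}$ Difference of Convex Algorithm: Sharp Rates, and Sparse Local Minimizers for Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the difference of convex algorithm (DCA) for $L_{1-2}$ regularized least squares, with exactly solved subproblems, a nonzero first iterate, and a matrix $A$ without zero columns. Lou, Yin and Xin showed that its limit points are directionally stationary, and left their sparsity open. We prove that the whole sequence converges at the rate $O(k^{-1/2})$, which is sharp for low-pass Fourier matrices. For almost every $(A,b)$, the DCA from a prescribed starting point converges linearly to a strict local minimizer with at most $\operatorname{rank}A$ nonzero entries. No damping or randomization is used. For a fixed $A$, such as the super-resolution matrix, the same holds for almost every $b$ and almost every weighting of the residual, provided each subproblem returns a solution supported on independent columns. Without that proviso, the DCA can return a fully dense vector for an open set of Fourier data.

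**Keywords** Super-resolution · $L_{1-2}$ · Rank property · Local minimizer · Difference of Convex Algorithm (DCA)

## 1 Introduction

Super-resolution of point sources asks for a sparse vector $x\in\mathbb R^N$ given its $n=2f_c+1<N$ lowest Fourier coefficients. In real form the data are $b=\mathcal F_nx$, where the orthonormal rows of $\mathcal F_n$ are the constant vector and the sampled sines and cosines of frequencies $1,\dots,f_c$. Minimizing the $L_1$ norm succeeds when the spikes are two Rayleigh lengths $1/f_c$ apart [2]. For closer spikes, Lou, Yin and Xin [12] obtained better reconstructions by applying the DCA [14] to
$$F(x)=\tfrac12\|Ax-b\|^2+\lambda(\|x\|_1-\|x\|),\qquad\lambda>0.\tag{1}$$
Here $\|\cdot\|$ is the Euclidean norm and $A=\mathcal F_n$. We allow any $A\in\mathbb R^{n\times N}$ without zero columns.

Two theorems of [12] describe a limit point $x^*$ of the algorithm. Theorem 5 there says that $x^*$ is *d-stationary*, that is, $F'(x^*;d)\ge0$ for all $d$. Theorem 4 says that, for small $\lambda$, either $x^*$ has the *rank property* $\|x^*\|_0\le n$, or some sparser vector has a smaller objective value. Neither theorem shows that $x^*$ is sparse or locally minimal. The authors suggest that d-stationarity may itself imply the rank property.

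### 1.1 Our contributions

Call a vector *basic* if the columns of $A$ on its support are linearly independent. Every DCA subproblem has a basic solution. We assume exact subproblem solutions and a nonzero first iterate, and prove the following for every $\lambda>0$.

1. **All data** (Theorem 1). The whole sequence converges to a d-stationary point. The error is $O(k^{-1/2})$ in the iterates and $O(k^{-2})$ in the objective. Both orders are attained for $A=\mathcal F_n$.
2. **Every $A$, almost every $b$** (Theorem 2). With basic iterates, the convergence is linear and the limit has the rank property. The limit is a strict local minimizer when $\lambda$ is below an explicit bound.
3. **Every $A$, almost every $b$ and almost every weighting of the residual** (Theorem 3). With basic iterates and any prescribed start, the limit is a strict local minimizer, with no restriction on $\lambda$.
4. **Almost every $(A,b)$** (Corollary 1). All iterates are automatically basic. Hence the unmodified DCA converges linearly to a strict local minimizer with the rank property.

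Items 3 and 4 are the main result. We also show that d-stationarity does not imply the rank property for $\mathcal F_n$, even along DCA sequences and for an open set of data.

Section 2 reviews related work and Section 3 describes the algorithm. The theorems are proved in Section 4. Section 5 contains two super-resolution examples, and Section 6 concludes.

## 2 Review on convergence results

Yin, Lou, He and Xin [18] proved that DCA limit points for (1) are stationary, and that local minimizers are basic. Lou and Yan [11, Example 2] gave a nonsparse stationary point, for $A=(1\ \ 1)$, that attracts other algorithms. Our first example is a robust version of this phenomenon for the DCA and Fourier data.

Recent work on (1) concerns thresholding methods. They approach the ground truth under a restricted isometry condition [6], which fails on fine grids, or converge to a critical point by the Kurdyka–Łojasiewicz (KL) property [17]. Under an additional nondegeneracy condition, the KL exponent of (1) is $1/2$ [10]. We obtain the exponent $3/4$ without such a condition. That value is known for quadratics on a sphere or a ball [5, 7], and our proof uses the secular equation familiar from those problems. The passage from an exponent to a rate follows [1].

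Saddle avoidance is usually proved for a random starting point by the stable manifold method [9]. This has been done for smooth DC problems [8] and for damped proximal methods [3]. Other work uses generic step sizes [13] or randomized steps [19], and a perturbed DCA is used in [4] to reach d-stationary points. These arguments do not cover our setting. The customary start is $x^0=0$, and a random start would not suffice for the usual proof, since a DCA step can map an open set to one point. We use the method of [9] only after the support has settled. The new step is to show that the data move the point of entry into the final support across the stable manifolds.

## 3 $L_{1-2}$ minimization via DCA

For $\|u\|\le1$ let
$$Q_u(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1-\lambda\langle u,x\rangle\ \ge F(x).$$
Given $x^0$, the DCA is
$$u^k=x^k/\|x^k\|,\qquad x^{k+1}\in\arg\min Q_{u^k},\tag{2}$$
with $u^0=0$ if $x^0=0$. A *DCA sequence* is a sequence (2) with $x^1\ne0$. For $x^0=0$ this condition means $\|A^Tb\|_\infty>\lambda$. The sequence is *basic* if $x^k$ is basic for all $k\ge1$.

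The function $F$ is coercive [18]. Indeed, a limiting direction $d$ of an unbounded sublevel set would satisfy $Ad=0$ and $\|d\|_1=\|d\|=1$, forcing a zero column. So the subproblems have solutions, characterized by
$$A^T(Ax^{k+1}-b)+\lambda\xi-\lambda u^k=0,\qquad\xi\in\partial\|x^{k+1}\|_1.\tag{3}$$
Consequently
$$Q_{u^k}(y)-Q_{u^k}(x^{k+1})\ge\tfrac12\|A(y-x^{k+1})\|^2\quad\text{for all }y.\tag{4}$$
In particular, all solutions of one subproblem have the same image under $A$.

For $x\ne0$ we have $\partial F(x)=A^T(Ax-b)+\lambda\partial\|x\|_1-\lambda x/\|x\|$, and $F'(x;\cdot)$ is the support function of this set. Thus a nonzero *stationary* point, meaning $0\in\partial F(x)$, is d-stationary.

A *face* $(S,s)$ is a support together with a sign vector. On the closure of a face, $F$ equals $\frac12\|b\|^2$ plus
$$f(x)=\tfrac12x^TGx-c^Tx-\lambda\|x\|,\qquad G=A_S^TA_S,\quad c=A_S^Tb-\lambda s.\tag{5}$$
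With $u=x/\|x\|$, the Hessian of $f$ is
$$H(x)=G-\frac{\lambda}{\|x\|}(I-uu^T).\tag{6}$$
Below, $C$ denotes positive constants independent of $k$.

**Lemma 1** *For $k\ge1$, a DCA sequence lies in a compact set on which $Ax\ne0$. With $\Delta^k=x^{k+1}-x^k$,*
$$\|\Delta^k\|^2\le C\big(F(x^k)-F(x^{k+1})\big),\qquad\operatorname{dist}(0,\partial F(x^{k+1}))\le C\|\Delta^k\|.\tag{7}$$

*Proof* If $Ax^1=0$, then $Q_{u^0}(x^1)\le Q_{u^0}(0)$ gives $\|x^1\|_1\le\|x^1\|$. Then $x^1$ has exactly one nonzero entry, and $A$ has a zero column, which is excluded. So $Ax^1\ne0$, and (4) with $y=0$ gives $F(x^1)<F(0)$.

Since $F(x^{k+1})\le Q_{u^k}(x^{k+1})\le Q_{u^k}(x^k)=F(x^k)$, the sequence stays in the compact set $\{F\le F(x^1)\}$. On this set $Ax\ne0$, because $Ax=0$ implies $F(x)\ge F(0)$. Hence $r_k=\|x^k\|$ and $\|Au^k\|$ are bounded above and away from zero.

By (4),
$$F(x^k)-F(x^{k+1})\ge\tfrac12\|A\Delta^k\|^2+\tfrac12\lambda r_{k+1}\|u^{k+1}-u^k\|^2.$$
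Write $\Delta^k=(r_{k+1}-r_k)u^k+r_{k+1}(u^{k+1}-u^k)$. Applying $A$ shows that $|r_{k+1}-r_k|\le C(\|A\Delta^k\|+\|u^{k+1}-u^k\|)$. The first estimate follows. The second holds because $\lambda(u^k-u^{k+1})\in\partial F(x^{k+1})$ by (3). ∎

## 4 Theoretical properties

### 4.1 Rank property

The concavity argument of [18] and the standard reduction for lasso solutions [16] give the following facts. Part (a) extends [12, Theorem 4] to all $A$ and $\lambda$.

**Lemma 2**
*(a) If $Ax\ne0$ and $x$ is not basic, there is a sparser $x'$ with $Ax'=Ax$ and $F(x')<F(x)$.*
*(b) Each $Q_u$ has a basic minimizer.*
*(c) A limit of basic vectors is basic, and so has at most $\operatorname{rank}A$ nonzero entries.*

*Proof* If $x$ is not basic, take $0\ne v\in\ker A$ supported in $\operatorname{supp}x$. Let $J$ be the interval of $t$ for which $x+tv$ lies in the closed face of $x$. It contains $0$ in its interior and has a finite endpoint. At each finite endpoint the support is smaller.

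In (a), $v$ is not parallel to $x$, so $F(x+tv)$ is strictly concave and nonnegative on $J$. It is therefore smaller than $F(x)$ at some finite endpoint. In (b), if $x$ minimizes $Q_u$, then $Q_u(x+tv)$ is affine and hence constant on $J$. Move to an endpoint and repeat. For (c), the support of the limit is eventually contained in the supports of the approximating vectors. ∎

### 4.2 Stationary points

**Lemma 3** *If $Ax^*\ne0$, then for $x$ near $x^*$,*
$$|F(x)-F(x^*)|\le C\operatorname{dist}(0,\partial F(x))^{4/3}.$$

*Proof* A point $x$ near $x^*$ lies in one of finitely many faces whose closure contains $x^*$. Every element of $\partial F(x)$ restricts to $\nabla f(x)$ on the support of $x$. So it suffices to prove $|f(x)-f(x^*)|=O(\epsilon^{4/3})$ for the function (5), where $\epsilon=\|\nabla f(x)\|$. This is trivial unless $\nabla f(x^*)=0$, which we now assume. Note that $Gx^*\ne0$.

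Put $r=\|x\|$, $r_*=\|x^*\|$, $\mu=\lambda/r_*$, $B=G-\mu I$, $d=x-x^*$ and $\eta=\mu-\lambda/r$. Then $c=Bx^*$ and $r-r_*=\eta r/\mu$, and
$$\nabla f(x)=Bd+\eta x,\qquad f(x)-f(x^*)=\tfrac12d^TBd+\frac{\eta^2r^2}{2\mu}.\tag{8}$$
Let $P$ be the orthogonal projection onto $\ker B$, and $P'=I-P$. Projecting the first identity gives
$$|\eta|\,\|Px\|\le\epsilon,\qquad P'd=-\eta(B+\eta I)^{-1}P'x^*+O(\epsilon),\tag{9}$$
where the inverse is taken on the range of $B$. Hence $f(x)-f(x^*)=O(\eta^2+\epsilon^2)$. If $Px^*\ne0$, then $\eta=O(\epsilon)$ and we are done.

Suppose $Px^*=0$. Then $P'x=B(B+\eta I)^{-1}x^*+O(\epsilon)$. Since $r=\lambda/(\mu-\eta)$, we get $\|Px\|^2=\psi(\eta)+O(\epsilon)$, where
$$\psi(\eta)=\frac{\lambda^2}{(\mu-\eta)^2}-\|B(B+\eta I)^{-1}x^*\|^2=\frac{2\kappa}{\mu}\eta+\frac{3}{\mu^2}\big(r_*^2-\mu^2\|B^+x^*\|^2\big)\eta^2+O(\eta^3).$$
Here $B^+$ is the pseudoinverse and $\kappa=r_*^2+\mu\langle x^*,B^+x^*\rangle$. By (9),
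$$\eta^2|\psi(\eta)|\le\epsilon^2+C\eta^2\epsilon.\tag{10}$$
If $\kappa\ne0$, then (10) gives $\eta=O(\epsilon^{2/3})$, which suffices.

If $\kappa=0$, then
$$\mu^2\|B^+x^*\|^2-r_*^2=\|x^*+\mu B^+x^*\|^2>0,$$
because $B(x^*+\mu B^+x^*)=Gx^*\ne0$. So $\psi$ vanishes to order exactly two, and (10) gives $\eta=O(\epsilon^{1/2})$. Inserting $P'd=-\eta B^+x^*+O(\eta^2+\epsilon)$ in (8) yields
$$f(x)-f(x^*)=\frac{\kappa\eta^2}{2\mu}+O(|\eta|^3+|\eta|\epsilon+\epsilon^2)=O(\epsilon^{3/2}).\qquad∎$$

**Theorem 1** *For every $b$ and $\lambda>0$, every DCA sequence converges to a nonzero d-stationary point $x^*$, and*
$$\|x^k-x^*\|=O(k^{-1/2}),\qquad F(x^k)-F(x^*)=O(k^{-2}).$$
*If the sequence is basic, then $\|x^*\|_0\le\operatorname{rank}A$.*

*Proof* Let $E_k=F(x^k)-\lim_jF(x^j)$. The set of limit points is compact, and $F$ is constant on it. Cover it by finitely many neighborhoods from Lemma 3. By (7), for large $k$,
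$$E_{k+1}^{3/2}\le C(E_k-E_{k+1}).$$
If some $E_k$ vanishes, the sequence is eventually constant. Otherwise there are two cases for each large $k$. If $E_{k+1}\le E_k/2$, then $E_{k+1}^{-1/2}-E_k^{-1/2}\ge(\sqrt2-1)E_1^{-1/2}$. If not, then
$$E_{k+1}^{-1/2}-E_k^{-1/2}\ge\tfrac12E_k^{-3/2}(E_k-E_{k+1})\ge2^{-5/2}/C.$$
Hence $E_k=O(k^{-2})$.

By (7) and Cauchy–Schwarz, $\sum_{k=K}^{2K-1}\|\Delta^k\|\le(CKE_K)^{1/2}=O(K^{-1/2})$. Summing over dyadic blocks gives convergence at the stated rate. The limit is nonzero by Lemma 1, and stationary by passing to the limit in (3). The last claim is Lemma 2(c). ∎

### 4.3 Second-order optimality condition

**Theorem 2** *Fix $A$ and $\lambda>0$. For almost every $b$, every basic DCA sequence has the following properties. Let $x^*$ be its limit, lying in the face $(S,s)$.*

*(a) The iterates eventually lie in $(S,s)$, and $\|x^k-x^*\|\le Cq^k$ for some $q<1$.*

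*(b) The matrix $H(x^*)$ is nonsingular. If it is positive definite, then $x^*$ is a strict local minimizer of $F$.*

*(c) Let $\sigma$ be the minimum of the smallest singular value of $A_T$ over all nonempty sets $T$ of independent columns. If $b=A\bar x$ and*
$$\lambda<\min\Big\{\frac{\|b\|^2}{16\|\bar x\|_1},\ \frac{\sigma^2\|b\|}{2\|A\|}\Big\},$$
*then $x^*$ is a strict local minimizer.*

*Proof* Fix one of the finitely many faces with independent columns, and let $p=|S|$. A stationary point in this face solves
$$\Gamma(x):=Gx-\lambda x/\|x\|=c.$$
The Jacobian of $\Gamma$ is $H$, and $b\mapsto c$ is a surjective affine map. By Sard's theorem, for almost every $b$, $H$ is nonsingular at all solutions.

Next, for almost every $b$, these stationary points satisfy
$$|A_j^T(Ax-b)|<\lambda\qquad(j\notin S).\tag{11}$$
Suppose that equality holds for some $j$. There are two cases.

- If $A_j\notin\operatorname{range}A_S$, the map $b\mapsto(A_S^Tb,A_j^Tb)$ is onto $\mathbb R^{p+1}$. Its value must equal $(\Gamma(x)+\lambda s,\ A_j^TA_Sx\pm\lambda)$ for some $x\in\mathbb R^p\setminus\{0\}$. Such values form a null set.
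- If $A_j=A_Sh$, then $h\ne0$, and equality means $|\langle h,s-x/\|x\|\rangle|=1$. For $p=1$ the left side is zero. For $p\ge2$ the equation confines $x$, and hence $c=\Gamma(x)$, to a null set.

By (3) and (11), $x_j^k=0$ for $j\notin S$ and large $k$. So the iterates eventually lie in $(S,s)$. Nonsingularity of $H(x^*)$ gives $|f(x)-f(x^*)|\le C\|\nabla f(x)\|^2$ near $x^*$. By (7), $E_{k+1}\le C(E_k-E_{k+1})$ and $\|\Delta^k\|^2\le CE_k$. This proves (a).

By (11), there is $\gamma>0$ with
$$F(x^*+d)-F(x^*)\ge\gamma\|d_{S^c}\|_1+\tfrac12d_S^TH(x^*)d_S+o(\|d_S\|^2)$$
for small $d$. This proves (b).

In (c), $\frac12\|Ax^*-b\|^2\le F(x^1)\le Q_{u^0}(\bar x)\le2\lambda\|\bar x\|_1\le\|b\|^2/8$. Hence $\|x^*\|\ge\|b\|/(2\|A\|)$, and $H(x^*)\succeq(\sigma^2-\lambda/\|x^*\|)I\succ0$. ∎

### 4.4 Local minimizers

For an invertible $n\times n$ matrix $M$, replacing $(A,b)$ by $(MA,Mb)$ changes the fidelity term to $\frac12\|M(Ax-b)\|^2$. The equations $Ax=b$ and the set of basic vectors are unchanged.

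**Theorem 3** *Fix $A$, $\lambda>0$ and $x^0$. For almost every $(M,b)$, every basic DCA sequence for $(MA,Mb)$ starting at $x^0$ converges linearly to a strict local minimizer, which has at most $\operatorname{rank}A$ nonzero entries.*

Rescaling $x$ and $b$, we assume $\lambda=1$. The iteration depends on the data only through
$$\theta=(W,\beta)=(M^TM,\ M^TMb).$$
The map $(M,b)\mapsto\theta$ is a submersion, so it is enough to exclude null sets of $\theta$. On a face we now have $G=A_S^TWA_S$ and $c=A_S^T\beta-s$. We need three lemmas.

While the iterates stay in one face with independent columns, (3) says that their directions evolve by
$$T(u)=\frac{G^{-1}(c+u)}{\|G^{-1}(c+u)\|}.$$
For $p\ge2$, consider triples $(G,c,u)$ with $G\succ0$ of order $p$, $c\in\mathbb R^p$ and $u\in\mathbb S^{p-1}$. Let $\mathcal N$ be the set of triples for which the $T$-orbit of $u$ is defined and converges to a point $u^*$ such that $x^*=G^{-1}(c+u^*)\ne0$ and $H(x^*)$ has a negative eigenvalue.

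**Lemma 4** *The set $\mathcal N$ is null, and is invariant under $(G,c,u)\mapsto(RGR^T,Rc,Ru)$ for $R\in O(p)$.*

*Proof* Invariance is clear. The set is Borel, so by Fubini's theorem we may fix $(G,c)$. The derivative of $T$ is singular exactly where $\langle c+u,u\rangle=0$, a null subset of the sphere. So preimages of null sets under $T$ are null.

At a limit $u^*$ as above, $\langle c+u^*,u^*\rangle=\langle Gx^*,u^*\rangle>0$, so $T$ is a local diffeomorphism there. Its derivative is $\Pi G^{-1}\Pi/\|x^*\|$ on the tangent space, where $\Pi=I-u^*u^{*T}$. The nonzero eigenvalues of this matrix are those of
$$G^{-1/2}\Pi G^{-1/2}/\|x^*\|=I-G^{-1/2}H(x^*)G^{-1/2}.$$
So one of them exceeds $1$.

We use the center-stable manifold theorem [15, Theorem III.7]: if a smooth local diffeomorphism has a fixed point with an eigenvalue of modulus greater than $1$, then the points whose forward orbits stay in a small neighborhood of it lie in a $C^1$ disk of positive codimension. Countably many such neighborhoods cover all possible $u^*$. Thus the $u$ in question lie in countably many iterated preimages of null sets. ∎

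We now describe the iterates before the face settles. An *itinerary* consists of a fixed vector $v^0$ with $\|v^0\|\le1$ and faces $(S_k,s_k)$, $1\le k\le m$, each having at least two columns, which are independent. Put $G_k=A_{S_k}^TWA_{S_k}$ and $c_k=A_{S_k}^T\beta-s_k$, and define
$$z^k=G_k^{-1}\big(c_k+v^{k-1}|_{S_k}\big),\qquad\rho_k^2=\sum_j(z_j^k)^2,\qquad v^k=z^k/\rho_k.\tag{12}$$
Vectors are extended by zero outside $S_k$. For real $\theta$, each $\varepsilon\in\{\pm1\}^m$ defines a *branch* $\rho_k=\varepsilon_k\|z^k\|$. By (3), DCA iterates passing through these faces follow the positive branch.

Let $Y=\{y:A_{S_k}^Ty\ne0\text{ for all }k\}$. This cone is open, dense and connected, because we remove finitely many subspaces of codimension at least two. Scaling paths in $Y$ shows that
$$D=\{(W,\beta):W\succ0,\ \|A_{S_k}^T\beta\|>\sqrt N+1\text{ for all }k\}$$
is also connected. On $D$ we have $\|c_k\|>1$, so every branch is defined and analytic.

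Substitute $\beta=y/\tau$ with $y\in Y$ and $\tau>0$ small, and multiply $z^k$ by $\tau$. This shows that on each branch $v^k$ extends analytically to $\tau=0$, with value
$$v_0^k(y)=\varepsilon_k\frac{\zeta^k}{\|\zeta^k\|},\qquad\zeta^k=G_k^{-1}A_{S_k}^Ty\qquad(k\ge1).\tag{13}$$
As $y$ ranges over $Y$, the vector $\zeta^k$ ranges over a dense subset of $\mathbb R^{S_k}$.

Call a function *regular* if it is a real polynomial in $\theta$, the $\rho_k^{\pm1}$ and the $(\det G_k)^{-1}$. By induction in (12), the entries of $v^k$ and their derivatives in $\theta$ are regular.

**Lemma 5** *Suppose that a regular function $h$ is not identically zero on $D$ on any of the $2^m$ branches. Then, on the positive branch, $h\ne0$ at almost every $\theta$ with $W\succ0$ where that branch is defined.*

*Proof* Let $X$ be the algebraic variety of complex $(\theta,\rho)$ satisfying (12) with all $\rho_k$ and $\det G_k$ nonzero. By the implicit function theorem, $X$ is smooth and $\theta$ gives local coordinates on it.

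Suppose the conclusion fails. By analyticity, $h$ vanishes on the positive branch over a real open set. It then vanishes on an open subset of $X$, and so on an irreducible component $X_0$. The projection of $X_0$ to $\theta$-space is constructible by Chevalley's theorem, and has interior points. Hence it contains the complement of a proper algebraic set, and in particular almost every $\theta\in D$.

The fiber of $X$ over $\theta\in D$ consists exactly of the $2^m$ real branches. Since $D$ is connected, $h$ is nonzero on all of them for almost every $\theta\in D$. This is a contradiction. ∎

Write $(S,s,G,c,v)$ for $(S_m,s_m,G_m,c_m,v^m|_{S_m})$, and put $p=|S|$ and $w=v^{m-1}|_S$. For $m\ge2$ write $(S',s')=(S_{m-1},s_{m-1})$. The next lemma is the key step.

**Lemma 6** *Suppose that either $m=1$ and $w\ne0$, or $m\ge2$, $(S',s')\ne(S,s)$ and $S'\cap S\ne\emptyset$. Then, on the positive branch, $(G,c,v)\in\mathcal N$ only for a null set of $\theta$.*

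*Proof* Consider the map
$$\Psi(\theta,R)=(RGR^T,Rc,Rv),\qquad R\in O(p).$$
Its rank does not depend on $R$. At $R=I$ its differential is
$$(\dot\theta,\Omega)\mapsto(\dot G+\Omega G-G\Omega,\ \dot c+\Omega c,\ \dot v+\Omega v),\qquad\Omega^T=-\Omega.\tag{14}$$
If (14) is onto for almost every $\theta$, then $\Psi^{-1}(\mathcal N)$ is null. By invariance, this preimage is $\{\theta:(G,c,v)\in\mathcal N\}\times O(p)$, and the lemma follows.

Let $h$ be the sum of the squares of the minors of (14) of order $p(p+1)/2+2p-1$, the dimension of the target. This function is regular. By Lemma 5, it suffices to find, on each branch, one point of $D$ where (14) is onto. Fix a branch.

*Step 1: reduction to one angle.* Choose $W\succ0$ with $G=I$. If $m\ge2$ and $S\subsetneq S'$, require also that the $S\times(S'\setminus S)$ block of $G_{m-1}$ be nonzero. These choices are possible because independent columns can be given any positive definite Gram matrix.

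Variations of $W$ produce every symmetric $\dot G$, and $\Omega G-G\Omega=0$. So it suffices that $(\dot\beta,\Omega)\mapsto(\dot c+\Omega c,\dot v+\Omega v)$ be onto with $W$ fixed.

If $c$ and $v$ are independent, the vectors $(\Omega c,\Omega v)$ fill the kernel of the differential of $(\|c\|^2,\langle c,v\rangle)$ on $\mathbb R^p\times\mathbb S^{p-1}$. Let the subscript $\perp$ denote projection orthogonal to $c$. Since $z^m=c+w$,
$$\varphi:=1-\frac{\langle c,v\rangle^2}{\|c\|^2}=\frac{\|w_\perp\|^2}{\|c+w\|^2}.$$
It is therefore enough to find a point where $\varphi>0$ and $\beta\mapsto(\|c\|,\varphi)$ has rank two.

*Step 2: large data.* Put $\beta=y/\tau$ and $a=A_S^Ty$, so that $\tau c=a-\tau s$. At $\tau=0$, the subscript $\perp$ means projection orthogonal to $a$. Let $w_0=v_0^{m-1}|_S$, with the convention $v_0^0=v^0$. We claim that
$$\varphi=\tau^{2\nu}\Phi(y,\tau),\qquad\Phi(y,0)=\chi(y)/\|a\|^{2\nu},$$
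with $\Phi$ analytic near $\tau=0$.

If $m=1$ or $S'\ne S$, this holds with $\nu=1$ and $\chi=\|(w_0)_\perp\|^2$.

If $S'=S$, put $g=s-s'$, so that $\|g\|\ge2$. Then $z^{m-1}=c+g+v^{m-2}|_S$, and $w_\perp=(g+v^{m-2}|_S)_\perp/\rho_{m-1}$. So the claim holds with $\nu=2$ and $\chi=\|(g+v_0^{m-2}|_S)_\perp\|^2$.

In both cases $\chi\ge0$ is analytic on $Y$ and invariant under positive scaling. Suppose it is not constant, and take $y$ with $\nabla\chi(y)\ne0$. Then $\chi(y)>0$. The radial derivative of $\chi$ is zero and that of $\|a\|$ is not, so $y\mapsto(\|a\|,\Phi(y,0))$ has rank two there. For small $\tau>0$, the map $y\mapsto(\|a-\tau s\|,\Phi(y,\tau))$ still has rank two, $\Phi>0$, and $(W,y/\tau)\in D$. This is what Step 1 requires.

*Step 3: $\chi$ is not constant.* Recall that $a$ ranges over a dense subset of $\mathbb R^p$ and $p\ge2$.

(i) Suppose $m=1$, or $m=2$ and $S'=S$. Then $\chi$ is the squared distance from a fixed nonzero vector to the line $\mathbb Ra$, which is not constant.

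(ii) Suppose $m\ge3$ and $S'=S$. By (13), $v_0^{m-2}$ is odd in $y$. Hence
$$\chi(y)+\chi(-y)=2\|g_\perp\|^2+2\|(v_0^{m-2}|_S)_\perp\|^2.$$
Taking $a$ nearly parallel to $g$ shows that the infimum of this sum is at most $2$. Taking $a$ nearly orthogonal to $g$ shows that its supremum is at least $8$.

(iii) Suppose $m\ge2$ and $S'\ne S$. We first show that $\inf\chi=0$. If $S'\not\subset S$, let $\zeta^{m-1}$ approach a coordinate vector outside $S$; then $w_0\to0$. If $S'\subsetneq S$, then $\zeta^{m-1}=a|_{S'}$, and we let $a$ approach a nonzero vector supported in $S'$.

It remains to show that $\chi\not\equiv0$. If there is $i\in S\setminus S'$, choose $y$ with $a_i\ne0$ and $w_0\ne0$, which is possible since $S\cap S'\ne\emptyset$. As $(w_0)_i=0$, the vector $w_0$ is not parallel to $a$. Otherwise $S\subsetneq S'$, and
$$\zeta^{m-1}|_S=K_1a+K_2a',\qquad a'=A_{S'\setminus S}^Ty,$$
where $K_1,K_2$ are blocks of $G_{m-1}^{-1}$. By the choice of $W$, $K_2\ne0$. The vectors $a$ and $a'$ vary independently. Choose $a\ne0$ not parallel to some nonzero column of $K_2$, and make the corresponding entry of $a'$ large. Then $\zeta^{m-1}|_S$ is not parallel to $a$, and this persists for nearby $y\in Y$. ∎

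*Proof of Theorem 3* There are countably many itineraries with $v^0\in\{u^0,\pm e_1,\dots,\pm e_N\}$. Discard the null sets given for them by Lemma 6. By Fubini's theorem, we may also discard the data for which Theorem 2 fails. Finally, discard the null set where, for some face with independent columns, $c$ is orthogonal to the lowest eigenspace of $G$.

Take a basic DCA sequence. By Theorems 1 and 2, it converges linearly to a basic point $x^*$, it eventually stays in the face $(S,s)$ of $x^*$, and $H(x^*)$ is nonsingular. It remains to show $H(x^*)\succ0$. If $|S|=1$, then $H(x^*)=G\succ0$, so assume $|S|\ge2$.

Let $k_0\ge1$ be the last index at which the iterate has exactly one nonzero entry, and put $k_0=0$ if there is none. Let $k_0+m$ be the first later index from which the face remains $(S,s)$. The iterates $x^{k_0+1},\dots,x^{k_0+m}$ follow the positive branch of an itinerary with $v^0=u^{k_0}$. Either $m=1$, or the last two faces differ.

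If $w\ne0$, Lemma 6 applies and $(G,c,v)\notin\mathcal N$. Thus $H(x^*)$ has no negative eigenvalue, and it is positive definite.

If $w=0$, then $x^{k_0+m}|_S=G^{-1}c$. Let $g_1$ be the lowest eigenvalue of $G$, and choose an eigenvector $e$ for it with $\langle e,c\rangle>0$. In the final face,
$$g_1\langle e,x^{k+1}\rangle=\langle e,c\rangle+\langle e,x^k\rangle/\|x^k\|.$$
By induction $\langle e,x^k\rangle>0$ for all $k\ge k_0+m$. In the limit,
$$(g_1-1/\|x^*\|)\langle e,x^*\rangle=\langle e,c\rangle>0,\qquad\langle e,x^*\rangle\ge0.$$
Hence $g_1>1/\|x^*\|$, and $H(x^*)\succ0$ by (6). ∎

For generic matrices, no rule for selecting subproblem solutions is needed.

**Corollary 1** *Fix $\lambda>0$ and $x^0$. For almost every $(A,b)$, every DCA sequence starting at $x^0$ converges linearly to a strict local minimizer of $F$ with at most $\operatorname{rank}A$ nonzero entries.*

*Proof* Again let $\lambda=1$. For almost every $A$, any set of at most $n$ columns is independent. For each set $K$ of $n+1$ columns, let $\kappa_K$ span $\ker A_K$; all its entries are nonzero. For almost every $A$ we also have
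$$\langle\xi-v^0|_K,\kappa_K\rangle\ne0\quad\text{for all }\xi\in\{\pm1\}^K,\ v^0\in\{0,u^0,\pm e_1,\dots,\pm e_N\}.\tag{15}$$
Indeed $\xi-v^0|_K\ne0$, so appending it as a row to $A_K$ gives a determinant that is a nonzero polynomial in $A$. Fix such an $A$.

Suppose $x^{k+1}$ is the first nonbasic iterate, $k\ge0$, for the data $(MA,Mb)$. Its support contains a set $K$ of size $n+1$. By (3), $\langle\xi-u^k|_K,\kappa_K\rangle=0$, where $\xi$ is its sign vector on $K$. By (15), $k\ge1$ and $x^k$ has at least two nonzero entries. Thus $u^k=v^m$ for one of our countably many itineraries, and (15) also gives $S_m\cap K\ne\emptyset$.

The function $\langle\xi-v^m|_K,\kappa_K\rangle$ is regular. By (13), on every branch its limit as $\tau\to0$ is nonconstant in $y$. Lemma 5 shows that it vanishes only for a null set of $\theta$. So for almost every $(M,b)$, all DCA sequences from $x^0$ are basic, and Theorem 3 applies.

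The set of pairs $(A,b)$ for which the corollary fails is a projection of a Borel set, hence measurable. We have shown that $(MA,Mb)$ avoids it for almost every $(M,A,b)$. By Fubini's theorem this holds for some invertible $M$ and almost every $(A,b)$. Since $(A,b)\mapsto(MA,Mb)$ is a linear isomorphism, the set is null. ∎

## 5 Super-resolution examples

Let $A=\mathcal F_n$ with $3\le n<N$, and let $\lambda>0$. Then $A^TA$ is the orthogonal projection onto low-pass vectors, which include the all-ones vector $\mathbf 1$.

### 5.1 A dense limit

Suppose all entries of $c=A^Tb-\lambda\mathbf 1$ are positive. Such $b$ form an open set containing $tA\mathbf 1$ for every $t>\lambda$. Since $A^TAc=c$, the sequence
$$x^0=0,\qquad x^1=c,\qquad x^k=(1+\lambda/\|c\|)\,c\quad(k\ge2)$$
satisfies (3). Each iterate lies in the range of $A^T$, so it is the least-norm solution of its subproblem. The limit is d-stationary and has $N$ nonzero entries.

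Hence the implication suggested in [12] is false for the super-resolution matrix. The rank property can fail on an open set of data unless the choice of subproblem solutions is restricted.

### 5.2 Slow convergence

Let $S$ consist of two adjacent grid points. The matrix $G$ has eigenvectors $e_\pm=(1,\pm1)/\sqrt2$ with eigenvalues
$$g_\pm=\frac1N\Big(n\pm\frac{\sin(\pi n/N)}{\sin(\pi/N)}\Big),\qquad g_+>g_->0.$$
Set
$$x^*=(\lambda/g_-)e_+,\qquad b=Ax^*+\lambda(1-2^{-1/2})A\mathbf 1.$$
Then $x^*$ is stationary and satisfies (11). On its face, $c=\lambda(g_+/g_--1)e_+$.

Start from $x^0=e_++t_0e_-$ with $t_0>0$ small. Whenever $u^k$ is supported on $S$ and close to $e_+$, the vector $G^{-1}(c+\lambda u^k)$ is close to $x^*$. By (11) it satisfies (3), and it is the unique solution of the subproblem. Writing $u^k$ as a positive multiple of $e_++t_ke_-$, and $\gamma=1-g_-/g_+\in(0,1)$, we obtain
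$$t_{k+1}=\frac{t_k}{1-\gamma+\gamma\sqrt{1+t_k^2}}=t_k-\frac\gamma2t_k^3+O(t_k^5).$$
Thus $t_k$ decreases to zero, $t_k\sim(\gamma k)^{-1/2}$, and $x^k\to x^*$.

The $e_-$ component of $x^{k+1}$ is $\lambda t_k/(g_-\sqrt{1+t_k^2})$. Hence $\|x^k-x^*\|\ge k^{-1/2}/C$ and $\|\Delta^k\|\ge k^{-3/2}/C$ for large $k$. Summing (7) gives $F(x^k)-F(x^*)\ge k^{-2}/C$. Both rates in Theorem 1 are therefore sharp. The power $4/3$ in Lemma 3 is also optimal, since a larger power would give a faster rate.

## 6 Conclusions

For matrices without zero columns, the exact DCA for unconstrained $L_{1-2}$ minimization converges whenever its first iterate is nonzero, with worst-case rate $k^{-1/2}$. For almost every $(A,b)$ it converges linearly to a sparse strict local minimizer. For the super-resolution matrix, the same holds with basic subproblem solutions, for almost every $b$ and almost every weighting $M$, which may be arbitrarily close to the identity.

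For the single weighting $M=I$ and almost every $b$, we have proved sparsity and linear convergence of basic sequences for all $\lambda$, but local minimality only under the bound of Theorem 2(c). Removing that bound remains open. Our results concern the optimization problem and do not assert recovery of the ground truth.
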